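# Learning One-Sided and Context-Free k-Iterative Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz (2008) showed that the left-to-right and right-to-left iterative languages are identifiable in the limit from positive data. In these regular languages all sentences are interchangeable, and longer sentences grow from shorter ones at a single edge. This paper relaxes both restrictions. A language is *k-iterative* if its sentences fall into at most $k$ classes of interchangeable strings and are built from shorter sentences by finitely many frames, which may be context-free. For fixed $k$ and bounded frame rank, these languages are identifiable in polynomial time and data. A target with $m$ frames of length at most $\ell$ has a characteristic sample of size $O(\ell m^k)$, or $O(\ell m^{k^2-k+1})$ if the learner must never overgeneralize. Both bounds are tight. The Dyck language is 1-iterative, and a single class contains all four phonotactic patterns considered by Heinz.

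## 1 Introduction

A learner who sees only well-formed strings cannot identify all the regular languages [1]. Work on positive data therefore looks for structural properties which make generalization possible [2]. Heinz [3] found such a property by merging the final states of a prefix tree. His left-to-right iterative (LRI) languages are the languages $L_1L_2^*$, with $L_1$ and $L_2$ finite, in which all members have the same tails. He showed that they are identifiable in the limit, with characteristic sample $L_1\cup L_1L_2$, and that their reverses (RLI) are identifiable too. However, LRI allows only one final state and no center embedding, and it contains just one of the four sound patterns which illustrate that paper.

This paper extends the theorem to the *k-iterative* languages. Their members, called *sentences*, fall into at most $k$ classes of interchangeable strings. Each sentence is obtained from shorter ones by one of finitely many *frames*. Depending on the class, a frame extends a sentence to the right, extends it to the left, or combines up to $r$ sentences as a context-free rule does. The learner knows $k$ and the kind of frame, but neither the number $m$ of frames nor their maximum length $\ell$. LRI and RLI are the two one-sided cases with $k=1$. Table 1 gives the main result.

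**Table 1.** Worst-case size of characteristic samples, for fixed $k$ and $r$. The upper bounds are attained in polynomial time. The lower bounds hold over two letters, whatever the running time.

| Class | Size | Source |
|---|---|---|
| LRI, RLI | $O(\ell m^2)$ | [3] |
| $k$-iterative, one-sided or context-free | $\Theta(\ell m^k)$ | Theorems 2, 4, 7 |
| The same, never overgeneralizing | $\Theta(\ell m^{k^2-k+1})$ | Theorems 5, 7 |

The closest other work is of two kinds. The first runs from the reversible [4] and function-distinguishable [5] languages to the substitutable context-free languages [6,7] and their generalizations [8], including Kuriyama's recent treatment of arbitrary finite typings [9,10]. Under a finite typing, two strings are identified when they have the same type and share a context. No such class contains LRI. Indeed, $ba^i$ and $ba^j$ have the same type for some $i<j$, and in $\{ba^nb:n\le j\}$ they share a tail without being equivalent. This language is 1-iterative for every kind of frame. Moreover, the Dyck language is not substitutable under any finite typing [9], whereas it is 1-iterative.

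The second kind of work limits the inventory of the grammar. It bounds the number of rules [11], or requires different transition labels to begin with different letters [12]. Here the frames may be arbitrarily many and arbitrarily long, and the grammars may be ambiguous. The new classes do not subsume these earlier ones. Nor could they, since no identifiable class contains both LRI and the zero-reversible language $ba^*b$.

§2 fixes notation. §3 defines the classes and proves two lemmas about them, and §4 gives examples. §5 presents a state-merging learner for the one-sided classes and shows that these classes are maximal among languages with $k$ classes of sentences. §6 presents the context-free learners, §7 proves the lower bounds, and §8 lists what remains open.

## 2 Preliminaries

### 2.1 Strings and Languages

Let $\Sigma$ be a finite ordered alphabet and $\lambda$ the empty string. Strings are ordered by length and then lexicographically. This well-order is written $<$, and $u<v$ implies $xuy<xvy$. The *size* of a finite language $D$ is $\|D\|=\sum_{w\in D}(|w|+1)$. Symmetric difference is written $\triangle$. The *tails* of $u$ in $L$ are the strings $v$ with $uv\in L$.

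A *frame* is a string $\alpha$ over $\Sigma\cup\{\square\}$. Its *rank* is the number of holes $\square$ in it, and $\alpha(\vec u)=\alpha(u_1,\dots,u_p)$ is the result of filling the holes in order. Throughout, $\mathcal F$ is one of these families:

- $\mathsf{LR}=\Sigma^*\cup\square\Sigma^*$;
- $\mathsf{RL}=\Sigma^*\cup\Sigma^*\square$;
- $\mathsf{CF}_r$, the frames of rank at most $r$, where $r\ge1$.

For the first two families put $r=1$. The rank $r$ is finite except where $\mathsf{CF}_\infty$, the family of all frames, is named explicitly.

A *context* is a frame of rank one in $\mathcal F$. Contexts are closed under composition, and filling all but one hole of a frame in $\mathcal F$ gives a context. A string $u$ is a *part* of $w$ if $w=\gamma(u)$ for some context $\gamma$, and a *proper* part if also $u\ne w$. Thus parts are prefixes, suffixes or substrings, according to the family.

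Given a set $W$ of contexts, the *row* of $u$ in a language $K$ is
$$\sigma_K(u)=\{\gamma\in W:\gamma(u)\in K\}.$$
Write $u\equiv_K v$ if $u$ and $v$ have the same row over the set of all contexts. If $u_i\equiv_K v_i$ for all $i$ and $\alpha\in\mathcal F$, then $\alpha(\vec u)\equiv_K\alpha(\vec v)$.

### 2.2 Identification in the Limit

A *text* for $L$ is an infinite sequence whose set of entries is $L$. A class is *identifiable in the limit from positive data* if some algorithm, reading any text for any nonempty member $L$, eventually settles on one grammar for $L$. An identifiable class cannot contain a language together with an increasing chain of proper subsets whose union is that language [1,2].

Efficiency is measured on sets, following [13]. A *learner* $\phi$ maps finite samples to grammars. A finite $S\subseteq L$ is a *characteristic sample* of $L$ for $\phi$ if $\phi(D)$ generates $L$ for every finite $D$ with $S\subseteq D\subseteq L$. Targets are assumed nonempty, and the empty sample is mapped to an empty grammar.

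A learner is *safe* for a class if $L(\phi(D))\subseteq L$ whenever $L$ is in the class and $D\subseteq L$. A characteristic sample for a safe learner is also characteristic in the sense of [3,4]: every member of the class which contains the sample contains $L$.

### 2.3 Acceptors and Grammars

The *tail-canonical acceptor* of a regular language is its minimal deterministic acceptor without a dead state. The *prefix tree* of a finite set $V$ has the prefixes of strings in $V$ as states, with initial state $\lambda$, final states $V$, and a transition on $a$ from $u$ to $ua$.

An *$\mathcal F$-grammar* is a context-free grammar in which every nonterminal is a start symbol and every rule has the form $A\to\alpha(B_1,\dots,B_p)$ with $\alpha\in\mathcal F$.

## 3 Partitioning Sentences

Since $\square$ is a context, $L$ is a union of classes of $\equiv_L$. The number of these classes is the *index* of $L$. Classes of non-sentences are not counted, and there may be infinitely many of them. The least member of the class of a sentence $u$ is its *representative* $\bar u$. The set of representatives is denoted $R_L$.

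A *basis* of $L$ is a finite $\Phi\subseteq\mathcal F$ such that every sentence $w$ equals $\alpha(u_1,\dots,u_p)$ for some $\alpha\in\Phi$ and sentences $u_i$ shorter than $w$. Here $p=0$ is allowed. The class of *$k$-iterative languages* is
$$IT_k(\mathcal F)=\{L: L\text{ has index at most }k\text{ and has a basis}\}.$$

All bounds hold for every basis of the target. The basis has $m$ frames, each of length at most $\ell$, where $\ell\ge1$. Constants in $O$ and $\Omega$ depend only on $k$ and $r$.

**Remark 1.** A language of finite index has a basis iff it has an $\mathcal F$-grammar. Given a basis, take a nonterminal $[u]$ for each $u\in R_L$, and a rule $[u]\to\alpha([u_1],\dots,[u_p])$ whenever $\alpha\in\Phi$ and $\alpha(\vec u)\equiv_L u$. By induction, $[u]$ generates the class of $u$. Conversely, the frames of any $\mathcal F$-grammar form a basis, because in a smallest derivation tree the children of the root have shorter yields than the root. Hence a bound polynomial in $m$ and $\ell$ is polynomial in the size of the smallest $\mathcal F$-grammar.

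Characteristic samples will be drawn from the sets
$$C_j(K,U)=\{w\in K: w\text{ has fewer than }j\text{ distinct proper parts in }K\setminus U\}.$$
These are analogous to the conformance tests of Vasilevskii [14] and Chow [15].

Call $U\subseteq L$ *closed* if it contains every sentence which is a part of one of its members. Let $\langle\Phi,U\rangle_j$ be the set of strings which end a sequence of at most $j$ strings, each obtained by applying a frame of $\Phi$ to members of $U$ or to earlier strings.

**Lemma 1.** *Let $L\in IT_k(\mathcal F)$. Then $R_L$ is closed. If $U$ is closed, $|U|\le k$ and $1\le j\le k^2$, then $C_j(L,U)$ contains $U$ and consists of $O(m^j)$ strings of length $O(\ell)$.*

*Proof.* If a sentence $\gamma(t)$ has a part $t\in L\setminus R_L$, then $\gamma(\bar t)$ is a smaller equivalent sentence. So $R_L$ is closed.

If $U$ is closed, then $U\subseteq C_1(L,U)$, and listing $U$ in increasing order shows that $U\subseteq\langle\Phi,\emptyset\rangle_k$. Given $w\in C_j(L,U)$, list its proper parts in $L\setminus U$ in increasing order, followed by $w$. This shows that $w\in\langle\Phi,U\rangle_j$. Each step of such a sequence has at most $m(k+j)^r$ choices. Each step also multiplies the greatest length so far by at most $r$ and adds at most $\ell$. □

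The next lemma explains why $j=k$ suffices. Its proof adapts the spanning-forest idea behind the equivalence test of Hopcroft and Karp [16] to parts which may overlap.

**Lemma 2.** *Let $z\in H\triangle K$ and $t_1<\dots<t_k$. For each $j$, let $z=\gamma_j(t_j)$, $s_j<t_j$ and $s_j\equiv_H t_j$. Suppose $H$ and $K$ agree on all strings $\gamma_j(s_i)$ and $\gamma_j(t_i)$ which precede $z$. Then the strings $s_1,t_1,\dots,s_k,t_k$ have more than $k$ distinct rows in $K$ over $\{\gamma_1,\dots,\gamma_k\}$.*

*Proof.* Form a multigraph whose vertices are these rows, with edge $i$ joining the rows of $s_i$ and $t_i$. If there are at most $k$ vertices, the $k$ edges contain a cycle, possibly of length one or two. Let $j$ be the greatest edge on the cycle.

For $i<j$, both $\gamma_j(s_i)$ and $\gamma_j(t_i)$ precede $z$. They are both in $H$ or both outside it, so the same holds for $K$. Thus the ends of edge $i$ agree at $\gamma_j$. On the other hand $\gamma_j(s_j)<z$, so
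$$\gamma_j(s_j)\in K\iff\gamma_j(s_j)\in H\iff z\in H\iff \gamma_j(t_j)\notin K.$$
The entry at $\gamma_j$ therefore changes exactly once around the cycle, which is impossible. □

## 4 Recursion Through Sentences

By Remark 1, having a basis means that all recursion passes through complete sentences. The idea is an old one in syntax: in [17], the base grammar is recursive through rules which reintroduce the sentence symbol.

For example, the Dyck language over $\{a,b\}$ has basis $\{\lambda,\ a\square b\square\}$. Replacing one balanced substring by another never affects balance, so the language lies in $IT_1(\mathsf{CF}_2)$. Similarly $\{a^nb^n:n\ge1\}\in IT_1(\mathsf{CF}_1)$.

Table 2 lists the phonotactic patterns described in [3]. Here $C$ is a non-sibilant consonant, $V$ a vowel, and $s$ and ʃ are sibilants. The symbols $l$ and $h$ are light and heavy syllables, and accents mark stress.

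**Table 2.** Four sound patterns as members of $IT_k(\mathsf{CF}_1)$

| Language | Pattern | The class of a sentence is determined by | $k$ |
|---|---|---|---|
| Navajo | $(C+V+\text{ʃ})^*+(C+V+s)^*$ | which sibilants occur | 3 |
| Sarcee | $(C+V+\text{ʃ})^*(C+V+s)^*$ | which sibilants occur | 4 |
| Sierra Miwok | $(l\acute h+l\acute l+\acute h)(\grave h+l)^*$ | the first syllable | 2 |
| Kwakwala | $l^*\acute h(h+l)^*+l^*\acute l$ | the weight of the stressed syllable | 2 |

In each pattern, every sentence of length greater than two comes from a shorter sentence by adding one symbol at an edge. Hence all four belong to $IT_4(\mathsf{CF}_1)$. Only Sierra Miwok belongs to LRI.

## 5 Left-to-Right and Right-to-Left k-Iterative Languages

In this section $\mathcal F=\mathsf{LR}$. Reversing all strings gives the corresponding results for $\mathsf{RL}$.

**Theorem 1.** *$L\in IT_k(\mathsf{LR})$ iff $L$ is regular, its tail-canonical acceptor has at most $k$ final states, and every loop of that acceptor passes through a final state. Also $IT_1(\mathsf{LR})=LRI$.*

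*Proof.* A language in $IT_k(\mathsf{LR})$ has a left-linear grammar by Remark 1, so it is regular. The index of a regular language is the number of final states of its tail-canonical acceptor.

Suppose a loop avoids the final states. Reach it, go around it many times, and continue until a final state is first met. The resulting sentences end in arbitrarily long stretches with no earlier visit to a final state, so there is no basis. If no such loop exists, these stretches are bounded by the number of states, so there is a basis.

If $L=L_1L_2^*$ is in LRI, it has index at most one and basis $L_1\cup\square L_2$. Conversely, let $L$ have index one and basis $\Phi$. If $u,uv\in L$, then $Lv\subseteq L$. Hence $L=L_1L_2^*$ for $L_1=\Phi\cap L$ and $L_2=\{v:\square v\in\Phi,\ Lv\subseteq L\}$. □

**Remark 2.** Two subsidiary claims in [3] need correction, and neither is used here. First, merging final states need not produce an LRI language. The sample $\{a,b,ac,bcd\}$ gives $(a+b)(c+cd)^*$, where $d$ is a tail of $ac$ but not of $a$. Second, characteristic samples cannot be polynomial in the number of states. Every subset of $\{a,b\}^n$ is in LRI, so a characteristic sample of $\{a,b\}^n$ needs all $2^n$ strings. This is why size is measured by $m$ and $\ell$.

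Algorithm 1 merges final states only when their rows agree. It uses the observation table of Angluin [18], and extracts separating suffixes from a counterexample in the manner of [19]. Answering such a learner's queries from a sample is a known device (see, e.g., [20]). Here the sample contains no negative examples, so the point to prove is that the absences on which the algorithm relies are real.

**Algorithm 1.** On input $D$, set $W=\{\square\}$ and repeat the following at most $k$ times.

1. Set $U=V=\emptyset$. Go through $D$ in increasing order, skipping strings which have a proper prefix in $D\setminus U$. Add each remaining $w$ to $V$. If $\sigma_D(w)=\sigma_D(u)$ for some $u\in U$, set $\pi(w)=u$. Otherwise add $w$ to $U$.
2. In the prefix tree of $V$, merge each $w\in V\setminus U$ with $\pi(w)$. Let $H$ be the language accepted.
3. If $C_k(H,U)=C_k(D,U)$, return this acceptor. Otherwise let $z$ be the least string on which the two sets differ, and add $\square y$ to $W$ for every factorization $z=ty$ with $t\in H$.

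If no round returns, output the prefix tree of $D$.

**Theorem 2.** *Algorithm 1 runs in time polynomial in $\|D\|$ and $k$ jointly. Every $L\in IT_k(\mathsf{LR})$ has a characteristic sample for it of size $O(\ell m^k)$.*

*Proof.* The strings in $V\setminus U$ are leaves of the prefix tree, so the merged acceptor is deterministic, with final states $U$. Each set in step 3 has a deterministic acceptor of polynomial size, obtained by tracking membership in $U$ and counting up to $k$. The least string on which two deterministic acceptors differ can be found in polynomial time. This proves the time bound.

Now consider the *ideal run*, in which $L$ itself takes the place of $D$. In each round $U$ is closed and its members have distinct rows, so $|U|\le k$. Also $V=C_1(L,U)$, which is finite by Lemma 1.

A *reduction* replaces a prefix $w\in V\setminus U$ by $\pi(w)$. It makes a string smaller and preserves its class under $\equiv_H$. A string with no reduction belongs to $H$ iff it belongs to $U$, since its run meets no merged leaf. It also belongs to $L$ iff it belongs to $U$, since a shortest prefix in $L\setminus U$ would lie in $V\setminus U$. In particular, every $t\in H\setminus U$ reduces to some $s\in U$ with $s<t$ and $s\equiv_H t$.

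If $H=L$, step 3 returns. Otherwise let $z$ be the least string of $H\triangle L$. It has the same proper prefixes in $H$ as in $L$. If $k$ of these were outside $U$, Lemma 2 with $K=L$ would give more than $k$ inequivalent sentences. So $z$ lies in exactly one of $C_k(H,U)$ and $C_k(L,U)$. These sets agree below $z$, and therefore step 3 selects $z$.

Reduce $z$ as far as possible. Each reduction has the form $wy\mapsto\pi(w)y$, where $z=ty$ for some $t\in H$. Membership in $H$ never changes, and $H$ and $L$ disagree on the first string and agree on the last. So some reduction changes membership in $L$. Its context $\square y$ is added to $W$, and separates the sentences $w$ and $\pi(w)$, which previously had the same row. The number of rows of sentences thus increases. It starts at one and cannot exceed $k$, so the ideal run returns an acceptor for $L$ within $k$ rounds.

Each selected $z$ has fewer than $2k$ proper prefixes in $H$. Its length is $O(\ell)$. For $z\in L$ this follows from Lemma 1. For $z\in H$ it holds because an accepting run meets a final state at least once every $\ell$ letters, as every branch of the prefix tree of $V$ does. Hence $W$ always consists of $O(1)$ contexts of length $O(\ell)$.

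Let $S$ be the union, over the rounds of the ideal run, of
$$C_k(L,U)\quad\text{and}\quad L\cap\{\gamma(w):\gamma\in W,\ w\in V\}.$$
By Lemma 1, $\|S\|=O(\ell m^k)$.

Suppose $S\subseteq D\subseteq L$. By induction, the run on $D$ coincides with the ideal run. In step 1, the members of $V$ are present and have their true rows, and every other sentence has a proper prefix in $V\setminus U$. In step 3, $C_k(D,U)=C_k(L,U)$. Indeed $C_k(L,U)\subseteq D$, and if a sentence has at least $k$ proper prefixes in $L\setminus U$, then the $k$ shortest lie in $C_k(L,U)$ and hence in $D$. □

Some bound on the index is necessary, since the union of the classes over all $k$ contains $\Sigma^*$ and every finite language. The requirement of a basis cannot be weakened at all.

**Theorem 3.** *If $L$ has index at most $k$ and has no basis, then $IT_k(\mathsf{LR})\cup\{L\}$ is not identifiable in the limit from positive data.*

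*Proof.* For $w\in L$, list $0$ and the lengths of the prefixes of $w$ which lie in $L$, in increasing order. Let $L_n$ contain $w$ if consecutive entries differ by at most $n$. Every prefix in $L$ of a member of $L_n$ lies in $L_n$, so $L_n$ has a basis. For $u\in L_n$, the tails of $u$ in $L_n$ are determined by its tails in $L$. Hence $L_n\in IT_k(\mathsf{LR})$, and in particular $L_n\ne L$. The languages $L_n$ form an increasing chain with union $L$. □

## 6 Context-Free k-Iterative Languages

The results of this section hold for every family $\mathcal F$. With two-sided frames, a sentence can occur inside another without being a constituent, and two such occurrences can overlap. The sample therefore does not reveal the frames. The learners below first construct a short list of grammars, one of which is correct, and then discard the grammars which overgenerate.

Let $\Phi_D$ be the set of frames $\alpha\in\mathcal F$ such that $\alpha(\vec v)\in D$ for some strings $\vec v$. Such a frame is determined by at most $2r$ cut points in a sample string, so $|\Phi_D|=O(\|D\|^{2r})$.

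Choose $U\subseteq D$ with $|U|\le k$, and a set $W\subseteq\Phi_D$ of at most $k^2$ contexts with $\square\in W$. The *candidate* $G(U,W)$ is the $\mathcal F$-grammar with nonterminals $[u]$ for $u\in U$, defined as follows, with rows taken over $W$. For $\alpha\in\Phi_D$, it has the rule $[u]\to\alpha([u_1],\dots,[u_p])$ iff
$$\sigma_D(u)\subseteq\sigma_D(\alpha(\vec v))\quad\text{for all }\vec v\in U^p\text{ with }\sigma_D(u_i)\subseteq\sigma_D(v_i)\text{ for every }i.\tag{1}$$
Describing nonterminals by sets of contexts is the dual approach of distributional learning [21], where a membership oracle is available. Condition (1) is arranged so that, once the rows of $U$ are correct, missing data can only remove rules. There are polynomially many candidates, and they can be constructed in polynomial time.

**Lemma 3.** *Every $L\in IT_k(\mathcal F)$ has a subset $E\supseteq R_L$ of size $O(\ell m)$ such that, whenever $E\subseteq D\subseteq L$, some candidate generates $L$.*

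*Proof.* Let $\Delta$ be the set of contexts obtained from frames of the basis $\Phi$ by filling all holes but one with representatives. Start with $W=\{\square\}$. As long as there are $u,v\in R_L$, $\gamma\in W$ and $\delta\in\Delta$ with
$$\sigma_L(u)\subseteq\sigma_L(v),\qquad\gamma(\delta(u))\in L,\qquad\gamma(\delta(v))\notin L,$$
add $\gamma\circ\delta$ to $W$. Each addition permanently destroys the inclusion for one ordered pair of distinct representatives. So the process stops with at most $1+k(k-1)\le k^2$ contexts, each of length $O(\ell)$. Each of them sends some representative into $L$.

At the end, changing one argument at a time shows that for $\alpha\in\Phi$ and tuples $\vec u,\vec v$ of representatives,
$$\sigma_L(u_i)\subseteq\sigma_L(v_i)\text{ for every }i\quad\Longrightarrow\quad\sigma_L(\alpha(\vec u))\subseteq\sigma_L(\alpha(\vec v)).\tag{2}$$

Let $B$ be the set of strings $\alpha(\vec u)$ with $\alpha\in\Phi$ and $\vec u$ a tuple of representatives. Since $R_L$ is closed, $R_L\subseteq B$. Put
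$$E=L\cap\{\gamma(w):\gamma\in W,\ w\in B\}.$$
Then $R_L\subseteq E$ and $\|E\|=O(\ell m)$. If $E\subseteq D\subseteq L$, then $G(R_L,W)$ is a candidate. Moreover $\sigma_D(w)\subseteq\sigma_L(w)$ for every string $w$, with equality on $B$.

First, if $[u]$ derives $w$, then $\sigma_L(u)\subseteq\sigma_L(w)$. Since $\square\in\sigma_L(u)$, this implies $w\in L$. The proof is by induction on the derivation. Let its first rule be $[u]\to\alpha([u_1],\dots,[u_p])$, and let $w=\alpha(\vec w)$ with $[u_i]$ deriving $w_i$. By the inductive hypothesis each $w_i$ is a sentence, and $v_i=\bar w_i$ satisfies $\sigma_D(u_i)\subseteq\sigma_D(v_i)$. By (1),
$$\sigma_L(u)=\sigma_D(u)\subseteq\sigma_D(\alpha(\vec v))\subseteq\sigma_L(\alpha(\vec v))=\sigma_L(w).$$

Second, $[\bar w]$ derives $w$ for every $w\in L$, by induction on length. Write $w=\alpha(\vec w)$ with $\alpha\in\Phi$ and shorter sentences $w_i$, and put $u_i=\bar w_i$. Then $\alpha(\vec u)\equiv_L\bar w$, so $\alpha(\vec u)\in E$ and $\alpha\in\Phi_D$. Because $\sigma_D$ and $\sigma_L$ agree on $B$, (2) gives (1) for the rule $[\bar w]\to\alpha([u_1],\dots,[u_p])$. This rule and the inductive hypothesis yield $w$. □

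Overgeneration can be located in the set
$$X=\langle\Phi_D,\emptyset\rangle_{k^2+1}.$$
This set contains $D$, grows with $D$, and can be listed in polynomial time.

**Lemma 4.** *Let $L$ have index at most $k$, and let $G$ be a candidate with $L(G)\not\subseteq L$. Then the least string $z$ of $L(G)\setminus L$ belongs to $X$.*

*Proof.* Take a smallest derivation tree of $z$, with any nonterminal at the root. The yield of every other node is shorter than $z$ and lies in $L(G)$, so it lies in $L$. Label each such node with its nonterminal and the $\equiv_L$-class of its yield.

Nodes with the same label have the same yield. Otherwise, substituting the subtree with the smaller yield for the other would give a smaller string of $L(G)\setminus L$. So the tree has at most $k^2+1$ distinct yields. The children of a deepest node with a given yield have shorter yields. Listing the yields in increasing order therefore shows that $z\in X$. □

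The first learner prefers the candidate which omits the earliest disputed string. Since a candidate need not have index at most $k$, the list is screened beforehand.

**Algorithm 2.** On input $D$, let $P$ be the set of parts of strings in $X$. Let $\Gamma$ be the set of contexts $\gamma$ with $\gamma(t)\in X$ for some $t$. Put $Y=\{\gamma(t):\gamma\in\Gamma,\ t\in P\}$, so that $X\subseteq P\subseteq Y$. Call a candidate with language $K$ *admissible* if:

- (A1) $D\subseteq K$;
- (A2) the strings of $P\cap K$ have at most $k$ distinct rows in $K$ over $\Gamma$;
- (A3) for every candidate $G'$, the set $(Y\cap L(G'))\setminus K$ is empty or has its least element in $X$.

Compare two admissible candidates at the least string of $Y$ on which their languages differ, preferring the one which omits that string. Return a grammar for the union of $D$ and the languages of all the most preferred admissible candidates.

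**Theorem 4.** *For fixed $k$ and $r$, Algorithm 2 runs in polynomial time. Every $L\in IT_k(\mathcal F)$ has a characteristic sample for it of size $O(\ell m^k)$.*

*Proof.* The algorithm makes polynomially many context-free membership tests, on strings and grammars of polynomial size.

Let $S=E\cup C_k(L,R_L)$, which has the stated size by Lemmas 1 and 3, and let $S\subseteq D\subseteq L$. Some candidate $G^*$ generates $L$. It satisfies (A1) and (A2), and it satisfies (A3) by Lemma 4.

Suppose an admissible candidate with language $K$ is preferred to $G^*$. Then the least string $z$ of $Y\cap(K\triangle L)$ lies in $L\setminus K$. Condition (A3) with $G'=G^*$ gives $z\in X$. Condition (A1) gives $z\notin D$, so $z\notin C_k(L,R_L)$.

Hence $z$ has proper parts $t_1<\dots<t_k$ in $L\setminus R_L$. Write $z=\gamma_j(t_j)$ and $s_j=\bar t_j$. Then $\gamma_j\in\Gamma$, $t_j\in P$ and $s_j\in D\subseteq P$. The sentences $s_j$ and $t_j$ precede $z$, so they belong to $K$. All the strings $\gamma_j(s_i)$ and $\gamma_j(t_i)$ are in $Y$, so Lemma 2 applies with $H=L$. Its conclusion contradicts (A2).

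Thus $G^*$ is among the most preferred candidates, and all of these agree with $L$ on $Y\supseteq X$. By Lemma 4 their languages are contained in $L$. The output therefore generates $L$. □

The second learner accepts a candidate only when the sample proves that it does not overgenerate.

**Algorithm 3.** Call a candidate $G$ *certified* if, for every $z\in(X\cap L(G))\setminus D$, there are strings $t_0<t_1<\dots<t_k<z$ in $L(G)$ and contexts $\gamma_1,\dots,\gamma_k$ such that
$$t_0\in D,\qquad z=\gamma_j(t_j)\ \ (1\le j\le k),\qquad \gamma_j(t_i)\in L(G)\ \ (0\le i<j\le k).$$
Return a grammar for the union of $D$ and the languages of all certified candidates.

**Theorem 5.** *For fixed $k$ and $r$, Algorithm 3 runs in polynomial time and is safe for the class of all languages of index at most $k$. Every $L\in IT_k(\mathcal F)$ has a characteristic sample for it of size $O(\ell m^{k^2-k+1})$.*

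*Proof.* For each $z$ there are polynomially many choices of $t_0$ and of $k$ occurrences of parts of $z$. This gives the time bound.

Let $L\supseteq D$ have index at most $k$, and suppose $G$ is certified but $L(G)\not\subseteq L$. By Lemma 4, the least $z\in L(G)\setminus L$ is in $X\setminus D$, so it has strings $t_i$ and contexts $\gamma_j$ as above. The strings $t_i$, and the strings $\gamma_j(t_i)$ with $i<j$, belong to $L(G)$ and precede $z$. So they belong to $L$. Among the $k+1$ sentences $t_i$, two are equivalent, say $t_i\equiv_L t_j$ with $i<j$. Then $\gamma_j(t_i)\in L$ implies $z\in L$, a contradiction. The learner is therefore safe.

Now let $L\in IT_k(\mathcal F)$, and let $S=E\cup C_{k^2-k+1}(L,R_L)$, which has the stated size. Suppose $S\subseteq D\subseteq L$. Every $z\in L\setminus D$ has more than $k(k-1)$ distinct proper parts in $L\setminus R_L$. Some $k$ of these lie in one class. Take them as $t_1,\dots,t_k$, and take their representative as $t_0$. This shows that the candidate which generates $L$ is certified. □

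**Theorem 6.** *For every $k$, the class $IT_k(\mathcal F)$ is identifiable in the limit from positive data, with each update taking time polynomial in the data read. The class $IT_k(\mathsf{CF}_\infty)$ is also identifiable in the limit from positive data.*

*Proof.* Let $\phi$ be Algorithm 2 or 3, and let $D$ be the data read so far. Keep the current hypothesis unless it disagrees with $\phi(D)$ on $X$, and in that case adopt $\phi(D)$.

Eventually $D$ contains a characteristic sample, and $\phi(D)$ generates $L$ from then on. A hypothesis retained at such a stage agrees with $L$ on $X$. It is a union of an earlier sample and candidates for that sample, so it is contained in $L$ by Lemma 4. If it omits a sentence, it is replaced by a correct grammar at the latest when that sentence appears. A correct grammar is then never replaced.

For $\mathsf{CF}_\infty$, note that the index is the same for all the families $\mathsf{CF}_r$. If the $n$th example is not generated by the current hypothesis, adopt the union of the outputs of Algorithm 3 for $r=1,\dots,n$. By Theorem 5, no hypothesis overgenerates. The target lies in some $IT_k(\mathsf{CF}_r)$, so every sufficiently late revision is correct. An incorrect hypothesis is always revised eventually, and a correct one never is. □

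## 7 Lower Bounds

Suppose a learner has characteristic samples $S_K$ and $S_L$ for languages $K\subsetneq L$. Then $S_L\not\subseteq K$, since otherwise its output on $S_K\cup S_L$ would generate both languages. If the learner is safe, then $S_L\not\subseteq K$ for every $K$ in the class with $L\not\subseteq K$.

The languages $K$ used below are variants of Moore's combination locks [22]. When the target counts positions modulo $n$, a lock can use each of its states for $n$ different steps.

**Theorem 7.** *Fix $k$ and $\mathcal F$, and let $|\Sigma|=2$. For any learner with characteristic samples for all of $IT_k(\mathcal F)$, there are targets with $m\to\infty$ whose characteristic samples have size $\Omega(\ell m^k)$. If the learner is safe, the same holds with $\Omega(\ell m^{k^2-k+1})$.*

*Proof.* Put $n=1$ for the first claim and $n=k$ for the second, and let $M=n(k-1)+1$. Begin with $\mathsf{LR}$ and a large alphabet. Take disjoint sets $B_1,\dots,B_M$ of $d$ letters each, and a marker $\#$. Let $L$ consist of the strings $\#a_1\cdots a_p$, $p\ge0$, in which each $a_i$ belongs to some $B_j$ with $j\equiv i\pmod n$. Then $L$ has index $n$. The frames $\#$ and $\square a$ form a basis with $m=Md+1$.

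For $z=z_1\cdots z_M\in B_1\cdots B_M$, define $K_z$ by the following deterministic acceptor. After the initial $\#$ it is in state $0$, and thereafter it uses the states $0,\dots,k-1$, all of them final. Put $c(j)=\lceil j/n\rceil$. Reading $z_j$ in state $c(j-1)$ is called *step $j$*. For $j<M$, step $j$ leads to state $c(j)$. Step $M$ has no transition, so the input is rejected. Every other transition on a letter of $B_1\cup\dots\cup B_M$ leads to state $0$. By Theorem 1, $K_z\in IT_k(\mathsf{LR})$. Also $\#z\in L\setminus K_z$, and $K_z\subseteq L$ when $n=1$.

Every string of $L\setminus K_z$ contains $z$ as a substring. To see this, suppose its run takes step $j\ge2$ on the letter $a_p$. Since $c(j-1)\ne0$, the run took some step $i$ with $c(i)=c(j-1)$ on $a_{p-1}$. The string is in $L$, so $i\equiv p-1\equiv j-1\pmod n$. These two facts force $i=j-1$. The run takes step $M$, so it takes steps $1,\dots,M$ consecutively.

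By the observation opening this section, a characteristic sample of $L$ contains all $d^M$ strings $z$ as substrings. They begin at different positions, so the sample has at least $d^M$ letters other than $\#$.

Now encode $\#$ as $11$, and encode the other letters as distinct strings of $\{00,01\}^b$, where $b=\lceil\log_2Md\rceil$. In an encoded sentence, $11$ occurs only at the beginning. So one sentence can occur in another only as a prefix, and the encoded languages are $k$-iterative for $\mathsf{LR}$ and for every $\mathsf{CF}_r$. The encoded target has $\ell=2b+1$, and its characteristic samples have size at least $2bd^M=\Omega(\ell m^M)$. Reversal gives the result for $\mathsf{RL}$. □

It remains to ask whether polynomial data requires a bound on the rank. It does exactly when $k\ge2$.

**Theorem 8.** *The class $IT_1(\mathsf{CF}_\infty)$ has a safe polynomial-time learner with characteristic samples of at most $m$ strings, each of length at most $\ell^2$. For $k\ge2$ and $|\Sigma|\ge4$, no learner has characteristic samples of size polynomial in $m$ and $\ell$ for all of $IT_k(\mathsf{CF}_\infty)$.*

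*Proof.* Given $D$, take a start symbol $Z$ and a nonterminal $[u]$ for each prefix $u$ of a sample string. Include the following rules wherever their nonterminals exist:
$$[\lambda]\to\lambda,\qquad[ua]\to[u]a,\qquad[uv]\to[u]Z\ \ (v\in D),\qquad Z\to[w]\ \ (w\in D).$$
This is a variant of the construction in [6], with substitution licensed by the context $\square$ alone.

Let $D\subseteq L$, where $L$ has index one. By induction on derivations, $[u]$ derives only strings equivalent to $u$, and $Z$ derives only sentences. So the learner is safe. The least sentence $s$ is a frame of rank zero in the basis $\Phi$. Suppose $D$ contains $L\cap\{\alpha(s,\dots,s):\alpha\in\Phi\}$. If $\alpha\in\Phi$ builds a sentence from sentences, then $\alpha(s,\dots,s)\in D$, so $Z$ derives $\alpha(Z,\dots,Z)$. Hence $Z$ generates $L$.

For the second claim, let $L$ be generated by $Z\to a\mid b\mid(Z^n)$, where the parentheses are letters and $n\ge2$. It has index one, with $m=3$ and $\ell=n+2$. Its sentences encode trees, and every substring which is a sentence is a subtree. Give the leaf $a$ the type $a$, and give every other tree the type $b$.

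For $z\in\{a,b\}^n$, let $K_z$ consist of the trees having no node whose children's types spell $z$. Members of $K_z$ with the same type are interchangeable, and $K_z$ has the same basis as $L$. So $K_z\in IT_2(\mathsf{CF}_\infty)$ and $K_z\subsetneq L$. A characteristic sample of $L$ must therefore contain a node for each of the $2^n$ strings $z$. □

## 8 Conclusion

The identifiability of LRI and RLI depends neither on a single final state nor on regularity. It is enough that sentences fall into boundedly many classes and that recursion passes through sentences. For bounded rank these conditions give polynomial time and data. The optimal exponent for the data is $k$ in general, and $k^2-k+1$ for learners which never overgeneralize.

Two questions remain open. The running times of Algorithms 2 and 3 have degree proportional to $rk^2$, and it would be useful to have a context-free learner whose degree, like that of Algorithm 1, does not depend on $k$. Also, Theorem 3 concerns only one-sided frames. It leaves open which further languages of bounded index can be added to the context-free classes without losing identifiability.
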